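# The Cost of Residual Tests in Cubic Regularization with Randomized Krylov Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Hessian-vector products that adaptive cubic regularization (ARC) needs to find an $\epsilon$-stationary point of a function with Lipschitz gradient and Hessian, when it minimizes each model over a randomized Krylov subspace and stops by a standard residual test. Up to a logarithmic factor, the worst case is $\epsilon^{-11/6}$ for a tolerance that is a small multiple of the squared step length, and $\epsilon^{-13/6}$ for the original ARC test. Both exceed the $\epsilon^{-7/4}$ suggested by the convergence rate of the model values, and the second exceeds the cost of gradient descent. The lower bounds hold in exact arithmetic, for any number of random starting vectors, in dimension polynomial in that number and $1/\epsilon$.

## 1 Introduction

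Consider the cubic model
$$m(s)=g^Ts+\tfrac12 s^THs+\tfrac{\rho}{3}\|s\|^3,\qquad g=\nabla F(x),\quad H=\nabla^2F(x),\tag{1}$$
of a smooth nonconvex function $F:\mathbb R^d\to\mathbb R$. Cubic-regularized Newton methods [16], and their adaptive form ARC [7], reach a point with $\|\nabla F(x)\|\le\epsilon$ after approximately minimizing $O(\epsilon^{-3/2})$ such models. In high dimension each model is minimized over a Krylov subspace, and products with $H$ dominate the cost.

Carmon and Duchi [3] show that if the subspace is enlarged by the Krylov subspace of a random vector, the error in the model value decays as $t^{-2}\log^2d$ in the order $t$. They remark [3, Section 3] that ARC, suitably randomized and stopped, therefore needs about $\epsilon^{-7/4}$ products. Their survey [4] proves this rate for a variant that knows the problem parameters and uses its own accuracy conditions. It also notes that [7] leaves open how a scalable solver can meet ARC's conditions.

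The usual conditions bound the *residual* $\|\nabla m(s)\|$:
$$\begin{aligned}
&\text{(Q)}&&\|\nabla m(s)\|\le\theta\|s\|^2,\\
&\text{(S)}&&\|\nabla m(s)\|\le\theta\min\{1,\|s\|\}\,\|g\|,\\
&\text{(G}_p)&&\|\nabla m(s)\|\le\theta\min\{1,\|g\|\}^{p-1}\|g\|,\qquad 1\le p\le2.
\end{aligned}$$
Test (S) is the original rule of Cartis, Gould and Toint [7], test (Q) is that of Birgin et al. [2], and (G$_p$) is the classical inexact Newton test [10].

We prove that ARC with randomized Krylov minimizers attains $\epsilon^{-7/4}$ under none of these tests. For $\theta\le1/2$, a fixed positive number of random vectors and dimension polynomial in $1/\epsilon$, the worst-case counts are as follows, up to a logarithmic factor.

| Test | Hessian-vector products |
|---|---|
| (Q) | $\epsilon^{-11/6}$ |
| (S) | $\epsilon^{-13/6}$ |
| (G$_p$), counting accepted steps | $\epsilon^{-(7+4p)/6}$ |

For comparison, gradient descent needs $O(\epsilon^{-2})$ gradients.

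**Related work.** The rate $\epsilon^{-7/4}$ is attained up to logarithms by safeguarded Newton-CG methods [8, 17], and without logarithms by restarted accelerated gradient descent [14]. Zhang et al. [18], extending a deterministic bound of Zhou, show that it is optimal for randomized gradient methods. Cartis, Gould and Toint [6] show that ARC can need essentially $\epsilon^{-3/2}$ outer iterations. Residuals of Krylov solutions are bounded in [11, 12] through a condition number of the subproblem, and Curtis and Wang [9] analyze a Lanczos trust-region method with tests like (Q) and (S). We know of no published lower bound above $\epsilon^{-7/4}$ for ARC with randomized Krylov steps.

We borrow several ideas. Building a function around a prescribed trajectory follows [6]. Chains whose blocks activate in turn appear in [5, 18], and like [18] we leave the large quadratic part of every block switched on. Large eigenvalue multiplicities are used against random starting vectors in [1, 18]. Turning a $t^{-2}$ rate for values into a $t^{-3/2}$ rate for gradients is standard in convex optimization [15].

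Our results add three things.

1. The lower bound uses a function fixed before the random vectors are drawn. It holds with high probability for any number of such vectors.
2. The example hides no curvature. Each gradient has inverse-polynomial overlap with the lowest eigenspace, and the slow run survives small perturbations.
3. The matching upper bounds need no assumption on the conditioning of the subproblems.

**Paper organization.** Section 2 defines the method and proves the lower bound. Section 3 gives the upper bounds, and shows that other vectors in the same subspaces recover $\epsilon^{-7/4}$, up to a logarithm, under (Q). The supplement contains the remaining proofs.

**Notation.** We write $\mathcal K_t(H,g)=\{q(H)g:\deg q<t\}$. The class $\mathcal F_d(L,M,\Delta)$ contains the functions on $\mathbb R^d$ with $\|\nabla^2F\|\le L$, $M$-Lipschitz Hessian and $F(0)-\inf F\le\Delta$. "$H\succeq\nu I$ on $V$" means $w^THw\ge\nu\|w\|^2$ for all $w\in V$. The symbol $\asymp$ denotes equality up to constant factors.

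## 2 The lower bound

Fix $\eta\in(0,1)$ and an integer $k\ge0$. *Randomized ARC* starts from $x=0$ and $\rho=1$, and repeats the following in exact arithmetic while $\|\nabla F(x)\|>\epsilon$.

1. Form the model (1) and draw fresh independent $v_1,\dots,v_k\sim N(0,I)$.
2. For $t=1,2,\dots$ let $s_t$ be any global minimizer of $m$ on
$$V_t=\mathcal K_t(H,g)+\mathcal K_t(H,v_1)+\dots+\mathcal K_t(H,v_k).$$
Let $s$ be the first $s_t$ that passes the test.
3. If $F(x)-F(x+s)\ge\eta|m(s)|$, set $x\leftarrow x+s$ and $\rho\leftarrow\max\{1,\rho/2\}$. Otherwise set $\rho\leftarrow2\rho$.

Thus $\rho$ starts at its floor, which we normalize to 1. The case $k=1$ is the joint subspace of [3]. Let $\mathcal T$ be the total number of inner iterations. In the block Lanczos method each of them costs between $1$ and $k+1$ products.

A *residual test of order $p$* has the form $\|\nabla m(s)\|\le\tau(\|s\|,\|g\|)$, where $\tau>0$ and
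$$\tau(r,G)=\theta r^\alpha G^\beta\quad\text{for } r,G\le1,\qquad \theta>0,\quad \alpha,\beta\ge0,\quad p=\alpha/2+\beta .$$
When $(\alpha,\beta)=(0,1)$ we require $\theta\le1/2$. The tests (Q), (S) and (G$_p$) have orders $1$, $3/2$ and $p$.

### 2.1 Main result

**Theorem 1.** *Fix a residual test of order $p\in[1,2]$. There are constants $L,M,\Delta,c,C,\epsilon_0>0$, depending only on the test, with the following property. For all $\epsilon\le\epsilon_0$, $k\ge0$ and $\delta\in(0,1)$, there are $d\le(k+1)^2\delta^{-1}\epsilon^{-C}$ and $F\in\mathcal F_d(L,M,\Delta)$ on which, with probability at least $1-\delta$, randomized ARC spends at least*
$$c\,\epsilon^{-(7+4p)/6}$$
*inner iterations on accepted steps. This remains true if the linear term of each model is perturbed, before the $v_i$ are drawn, by any vector of norm at most $\epsilon^{C}$.*

The exponent is at least $11/6$, and it exceeds 2 whenever $p>5/4$. Since the bound counts inner iterations, it applies even if each block of $k+1$ products is computed in parallel.

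The last sentence of the theorem covers the second randomization scheme of [3], which perturbs the linear term, when the perturbation is a sufficiently high power of $\epsilon$. We do not treat larger perturbations, preconditioning, or reuse of subspaces across outer iterations.

### 2.2 Proof sketch

We first build one subproblem with gradient norm $2\epsilon$ and solution norm $R\asymp\sqrt\epsilon$. Its residual stays above a level $h\asymp\epsilon^p$ for $T\asymp(R/h)^{2/3}$ iterations and then vanishes.

We next repeat each eigenvalue in proportion to the weight that the gradient puts on it. A random vector then has nearly the same spectral distribution as the gradient. Its Krylov subspace is an almost orthogonal copy of the gradient's, and reveals no curvature that the gradient has not already found.

Finally we chain $\epsilon^{-3/2}$ copies of this subproblem. The difficulty is that randomness moves every iterate slightly, and each subproblem is badly conditioned. Errors that grew by even a constant factor per step would destroy the example. We choose the subproblem so that its step polynomial does not expand errors in inactive blocks. The error in each block is then amplified only once.

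### 2.3 Building blocks

A point $s$ minimizes $m$ on a subspace $V$ if and only if $s\in V$, $\nabla m(s)\perp V$ and $H+\rho\|s\|I\succeq0$ on $V$ [7, Part I, Theorem 3.1]. Direct expansion gives, for all $s$ and $z$,
$$\begin{aligned}m(s)={}&m(z)+\nabla m(z)^T(s-z)+\tfrac12(s-z)^T(H+\rho\|z\|I)(s-z)\\&+\tfrac\rho6(\|s\|-\|z\|)^2(\|z\|+2\|s\|).\end{aligned}\tag{2}$$

**Lemma 1 (Stability).** *Let $z\in V$ and $\nu>0$. Suppose that $H+\rho\|z\|I\succeq\nu I$ on $V$, and that $|w^T\nabla m(z)|\le\xi\|w\|$ for all $w\in V$. Then every minimizer $s$ of $m$ on $V$ satisfies $\|s-z\|\le2\xi/\nu$.*

**Lemma 2 (A slow subproblem).** *Fix a test of order $p\in[1,2]$, let $\epsilon$ be small, and put $\gamma=2\epsilon$. There are an integer $T\asymp\epsilon^{(1-2p)/3}$ and numbers $R\asymp\sqrt\epsilon$ and $h\asymp\epsilon^p$ with $\tau(R,\gamma)\le h/\sqrt2$. There are also a symmetric $A\in\mathbb R^{T\times T}$ with spectrum in $\mathcal I=[-R,4-R]$ and a vector $b$ of norm $\gamma$, with the following properties.*

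*Let $\bar m$ be the model with $(H,g,\rho)=(A,b,1)$. Write its minimizer on $\mathcal K_t(A,b)$ as $\bar s_t=-\psi_t(A)b$ with $\deg\psi_t<t$. Put $\lambda_t=\|\bar s_t\|$, $\nu=\gamma T^{-3/2}/4$ and $\|q\|_\infty=\max_{\mathcal I}|q|$. Then:*

- *(a) $\|q\|_\infty\le T^{3/2}\|q(A)b\|/\gamma$ whenever $\deg q<T$.*
- *(b) For $t\le T$, we have $\nu\le\lambda_t\le R$ and $A+\lambda_tI\succeq\nu I$ on $\mathcal K_t(A,b)$.*
- *(c) $\|\nabla\bar m(\bar s_t)\|\ge h$ for $t<T$, while $\nabla\bar m(\bar s_T)=0$ and $\lambda_T=R$.*
- *(d) $|1-a\psi_T(a)|\le1$ for all $a\in[0,4-R]$.*

**Lemma 3 (Chaining).** *With $\gamma,R,\mathcal I$ as above, let $A$ be a symmetric matrix of any size with spectrum in $\mathcal I$. Let $\|b\|=\gamma$, $\|\bar s\|=R$ and $(A+RI)\bar s=-b$, and define $\bar m$ as before. Put $B=(1-R/4)(A+RI)$ and $N=\lceil\epsilon^{-3/2}\rceil$. For $1\le j\le N+1$ let $X^j=(\bar s,\dots,\bar s,0,\dots,0)$ have $N$ blocks, the first $j-1$ of which equal $\bar s$.*

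*There is $F\in\mathcal F_d(L,M,\Delta)$, with $L,M,\Delta$ depending only on the test, such that for $j\le N$ and $\|u\|\le R/4$,*
$$F(X^j+u)=F(X^j)+b^Tu_j+\tfrac12u_j^TAu_j+\tfrac12\sum_{i\ne j}u_i^TBu_i .$$
*Moreover, $F(X^j)-F(X^{j+1})\ge2|\bar m(\bar s)|\ge R^3/3$.*

The lemmas are proved in Section A.

### 2.4 Proof of Theorem 1

Let $\zeta=\epsilon^{C_0}$. We write $O^*(y)$ for a quantity of norm at most $\epsilon^{-C'}y$, where $C'$ does not depend on $C_0$, $k$ or $\delta$. Only finitely many such estimates occur. We can therefore fix $C_0$ so large that every $O^*(\sqrt\zeta)$ term is negligible against each fixed power of $\epsilon$ with which it is compared. We allow perturbations of the linear term of norm at most $\zeta$.

**The instance.** Take $(A,b)$ from Lemma 2. By (a), $A$ has $T$ distinct eigenvalues $a_i$. Let $\gamma^2\omega_i$ be the squared component of $b$ along the $i$th eigenvector. Applying (a) to the Lagrange polynomials gives $\omega_i\ge T^{-3}$. Set
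$$n=\left\lceil 2NT^4(k+1)^2/(\delta\zeta^2)\right\rceil .$$
Enlarge $A$ so that $a_i$ has multiplicity $\lceil n\omega_i\rceil$, and pad $b$ with zeros. The Krylov subspaces of $b$ are unchanged, so (a)–(d) still hold. Let $F$ be given by Lemma 3 with $\bar s=\bar s_T$. Its dimension is at most $N(n+T)$, as required.

The heart of the proof is the following statement about one outer iteration.

**Claim.** *There is $P=\epsilon^{-C_1}\ge N$, with $C_1$ independent of $C_0$, $k$ and $\delta$, for which the following holds. Suppose that $\rho=1$ and $x=X^j+u$, with $j\le N$ and $\|u\|\le\sqrt\zeta$. Then $\|\nabla F(x)\|>\epsilon$. With probability at least $1-\delta/N$, the inner loop stops at $t=T$, the step is accepted, and the new iterate $X^{j+1}+u'$ satisfies*
$$\|u_j'\|\le P(\|u_j\|+\zeta),\qquad \|u_i'\|\le(1+P\sqrt\zeta)\|u_i\|+P\zeta\quad(i\ne j).\tag{3}$$

To prove it, identify $b$ and $\bar s_t$ with their copies in block $j$. The Hessian $H$ is block diagonal, with $A$ in block $j$ and $B$ elsewhere. The spectrum of $B$ lies in $[0,4-R]$, so that of $H$ lies in $\mathcal I$. The gradient is $b+Hu$, whose norm exceeds $\epsilon$. The linear term of the model is $g=b+Hu+O(\zeta)$. Fix $t\le T$.

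**The Krylov subspace of the gradient.** Put $\xi=\|u_j\|+\zeta\le2\sqrt\zeta$. Since $b$ is supported on block $j$ and $\|u\|^2\le\zeta$, every polynomial $q$ satisfies
$$|g^Tq(H)g-b^Tq(A)b|=O(\xi)\|q\|_\infty.\tag{4}$$
Thus errors in inactive blocks enter only at second order.

Let $w=q(H)g$ with $\deg q<t$. Property (a) and (4) give $\|q\|_\infty^2\le T^3\gamma^{-2}(\|w\|^2+O(\xi)\|q\|_\infty^2)$. Hence
$$\|q\|_\infty=O^*(\|w\|).\tag{5}$$

Let $z=-\psi_t(H)g$, and note that $\|\psi_t\|_\infty=O^*(1)$ by (a). Apply (4) to the three polynomials
$$\psi_t(a)^2,\qquad (a+\lambda_t-\nu)q(a)^2,\qquad q(a)\big(1-(a+\lambda_t)\psi_t(a)\big).$$
For $(A,b)$ the corresponding quadratic forms are, in order, equal to $\lambda_t^2$, nonnegative by (b), and zero by optimality of $\bar s_t$. Using (5) and $\lambda_t\ge\nu$, we obtain
$$\|z\|=\lambda_t+O^*(\xi),\qquad w^T(H+\lambda_tI)w\ge(\nu-O^*(\xi))\|w\|^2,\qquad w^T\nabla m(z)=O^*(\xi)\|w\|.$$
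By Lemma 1, the minimizer $\hat s=-\hat\psi(H)g$ of $m$ on $\mathcal K_t(H,g)$ is within $O^*(\xi)$ of $z$. With (5), this gives
$$\|\hat\psi-\psi_t\|_\infty=O^*(\xi),\qquad \|\hat s\|=\lambda_t+O^*(\xi).\tag{6}$$
In particular, $H+\|\hat s\|I\succeq\frac\nu2I$ on $\mathcal K_t(H,g)$.

**The random vectors.** If $k=0$ then $s_t=\hat s$, so assume $k\ge1$. Split $\mathbb R^d$ into $2T$ orthogonal subspaces on which $H$ is scalar. These are the eigenspaces $E_1,\dots,E_T$ of $A$ in block $j$ and, for each eigenvalue of $B$, the sum of its eigenspaces over the other blocks. Each such subspace $E$ has dimension $n_E\ge nT^{-3}$.

Let $Y_E$ be the projection of $[v_1,\dots,v_k]$ on $E$. Let $g_E\in E$ be a unit vector whose span contains the projection of $g$. Then
$$\mathbb E\|Y_E^TY_E/n_E-I\|_F^2=k(k+1)/n_E,\qquad \mathbb E\|Y_E^Tg_E\|^2=k.$$
By Markov's inequality and the choice of $n$, with probability at least $1-\delta/N$ every $E$ satisfies
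$$\|Y_E^TY_E/n_E-I\|\le\zeta,\qquad\|Y_E^Tg_E\|\le\zeta\sqrt{n_E}.\tag{7}$$
This event does not depend on $t$, and we assume it from now on.

Let $W_t=\sum_i\mathcal K_t(H,v_i)$. Every $w'\in W_t$ has the form $\sum_EY_Eq(a_E)$, where $a_E$ is the eigenvalue on $E$ and $q$ is an $\mathbb R^k$-valued polynomial of degree below $t$. Let $Z$ be the span of the vectors $g_E$. It is $H$-invariant and contains $g$. By (7) and the Cauchy–Schwarz inequality,
$$|y^Tw'|\le2\zeta\|y\|\|w'\|\qquad(y\in Z,\ w'\in W_t).\tag{8}$$

Next, $\|Y_{E_i}q(a_i)\|^2=(1+O(\zeta))\,n\omega_i\|q(a_i)\|^2$, by (7) and $n\omega_i\ge1/\zeta$. Applying (b) to each coordinate of $q$ gives
$$\sum_i\omega_i(a_i+\lambda_t-\nu)\|q(a_i)\|^2\ge0 .$$
Outside block $j$ we have $B+(\lambda_t-\nu)I\succeq0$. Together these show that $H+\lambda_tI\succeq(\nu-O(\zeta))I$ on $W_t$. By (6), $H+\|\hat s\|I\succeq\frac\nu2I$ on $W_t$.

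The cross terms between $\mathcal K_t(H,g)$ and $W_t$ are controlled by (8), so $H+\|\hat s\|I\succeq\frac\nu8I$ on their sum $V_t$. The vector $\nabla m(\hat s)$ lies in $Z$, has norm $O(1)$, and is orthogonal to $\mathcal K_t(H,g)$. Therefore, for $w\in\mathcal K_t(H,g)$ and $w'\in W_t$,
$$|(w+w')^T\nabla m(\hat s)|=O(\zeta)\|w'\|=O(\zeta)\|w+w'\|.$$
A second use of Lemma 1 yields
$$s_t=-\hat\psi(H)g+O^*(\zeta).\tag{9}$$

**The test and the step.** By (6) and (9), $s_t=\bar s_t+O^*(\sqrt\zeta)$. The tolerance is therefore $(1+o(1))\tau(\lambda_t,\gamma)$, and the residual is $\|\nabla\bar m(\bar s_t)\|+O^*(\sqrt\zeta)$.

For $t<T$ the tolerance is at most $(1+o(1))h/\sqrt2$ and the residual is at least $(1-o(1))h$, so the test fails. For $t=T$ the tolerance is of order $\epsilon^p$ and the residual is $O^*(\sqrt\zeta)$, so the test passes. The step is accepted, and $\rho$ stays equal to 1, because
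$$F(x)-F(x+s_T)\ge2|\bar m(\bar s)|-O^*(\sqrt\zeta)\ge|m(s_T)|.$$

Finally, (9) with $t=T$ gives
$$u'=u+s_T-\bar s=\big(I-H\hat\psi(H)\big)u+(\psi_T-\hat\psi)(H)b+O^*(\zeta).$$
In block $j$ the right side is $O^*(\xi)$. In any other block the middle term vanishes, and $\|I-B\hat\psi(B)\|\le1+O^*(\sqrt\zeta)$ by (d) and (6). This proves (3) and the claim.

**Accumulation of errors.** Take $C_0\ge8C_1$, so that $\sqrt\zeta\le P^{-4}$ and $P\sqrt\zeta\le1/N$. The run starts at $X^1$ with $u=0$. Suppose that the conclusion of the claim has held at every iteration so far.

Since $(1+1/N)^N\le3$, the error in a block is at most $3NP\zeta$ until that block is active. It is at most $4NP^2\zeta$ just after the block's active step, and at most $15NP^2\zeta$ from then on. Hence
$$\|u\|\le15N^{3/2}P^2\zeta\le15P^{-1/2}\sqrt\zeta\le\sqrt\zeta ,$$
and the claim applies again. By a union bound, with probability at least $1-\delta$ the method takes $N$ accepted steps of $T$ inner iterations each. Since $NT\asymp\epsilon^{-(7+4p)/6}$, the theorem follows. ∎

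## 3 Upper bounds

The exponents in Theorem 1 are sharp. In this section $k\ge1$ and $\theta,\epsilon,\delta\in(0,1/2]$. We put $\ell=\log(2d/(\delta\epsilon))$. Constants depend only on $L,M,\Delta,\theta,\eta$. The proofs are in Section B.

**Theorem 2.** *For every $F\in\mathcal F_d(L,M,\Delta)$, each of the following holds with probability at least $1-\delta$.*

- *Under (Q), $\mathcal T=O(\ell\epsilon^{-11/6})$.*
- *Under (S), $\mathcal T=O(\ell\epsilon^{-13/6})$.*
- *Under (G$_p$), the accepted steps take $O(\ell\epsilon^{-(7+4p)/6})$ inner iterations.*

Under (Q), the gap between $11/6$ and $7/4$ comes from using the model minimizer in the subspace. Other vectors in the subspace pass the test much earlier.

**Proposition 3.** *Change step 2 so that it stops at the first $t$ for which some $s\in V_t$ satisfies (Q) and $m(s)\le-\|s\|^3/12$, and returns such an $s$. Then for every $F\in\mathcal F_d(L,M,\Delta)$ we have $\mathcal T=O(\ell\epsilon^{-7/4})$ with probability at least $1-\delta$.*

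Searching $V_t$ for such a point needs no further products and no knowledge of $L$ or $M$. We make no claim about the arithmetic cost of that search.

# Supplementary material

## A Proofs from Section 2

### A.1 Proof of Lemma 1

By (2), $0\ge m(s)-m(z)\ge-\xi\|s-z\|+\frac\nu2\|s-z\|^2$. ∎

### A.2 Proof of Lemma 2

**Parameters.** If $p=1$, let $h=\gamma/\sqrt2$ and choose $c_0\in(0,1]$ with $\theta c_0^{\alpha/2}\le1/2$. If $p>1$, let $h=\max\{1,2\theta\}\gamma^p$ and $c_0=1$. In both cases put $T=\lfloor(c_0\gamma/h^2)^{1/3}\rfloor$.

For small $\epsilon$ we have $\gamma/(T+1)\le h\le\gamma/\sqrt2$. When $p>1$, the first inequality follows from $h(T+1)\ge(h\gamma)^{1/3}$ and $h\ge\gamma^2$. By continuity there is $\mu\in[0,1]$ with
$$h=\frac{\gamma\sqrt{1+\mu}}{2\mu+(1-\mu)(T+1)}.\tag{10}$$

**The matrix.** Let $J$ be the $T\times T$ symmetric tridiagonal matrix with diagonal entries 2 and off-diagonal entries $-\sqrt{1+\mu},-1,\dots,-1$. Let $J_t$ be its leading $t\times t$ block, and put $D_t(x)=\det(J_t-xI)$. For $t\ge1$,
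$$D_t(2-2\cos\varphi)=2\mu\cos t\varphi+(1-\mu)\frac{\sin(t+1)\varphi}{\sin\varphi}.$$
This is checked directly for $t=1,2$, and then follows from $D_t=(2-x)D_{t-1}-D_{t-2}$. Hence
$$|D_t(x)|\le D_t(0)=2\mu+(1-\mu)(t+1)\le t+1\qquad(0\le x\le4).\tag{11}$$
The leading minors $D_t(0)$ are positive, so $J\succ0$. Alternating the signs of the coordinates turns $J$ into $4I-J$, so $J\prec4I$.

By (10), the solution of $Jy=\gamma e_1$ is
$$y=h\big(T/\sqrt{1+\mu},\ T-1,\ T-2,\ \dots,\ 1\big).$$
Put $R=\|y\|$. Then $h^2T^3/3\le R^2\le h^2T^3\le c_0\gamma$. This gives $R\asymp\sqrt\epsilon$ and $\tau(R,\gamma)\le\theta c_0^{\alpha/2}\gamma^p\le h/\sqrt2$. Define
$$A=J-RI,\qquad b=-\gamma e_1 .$$
The subspace $\mathcal K_t(A,b)$ consists of the first $t$ coordinates. With $x_t=R-\lambda_t$, the optimality conditions read
$$(J_t-x_tI)\bar s_t=\gamma e_1,\qquad J_t-x_tI\succeq0.\tag{12}$$

**Property (a).** Let $\pi_0=1$ and $\pi_i=D_i/\sqrt{1+\mu}$ for $i\ge1$. For $i<t\le T$, the recurrence gives $\pi_i(J_t)e_1=e_{i+1}$, and (11) gives $|\pi_i|\le T$ on $[0,4]$. Expanding $q$ in this basis shows that
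$$\max_{[0,4]}|q|\le T^{3/2}\|q(J_t)e_1\|\qquad(\deg q<t).\tag{13}$$
Taking $t=T$ and shifting the variable by $R$ proves (a).

**Property (b).** The matrix $2I-J_t$ is entrywise nonnegative and has norm below 2. By the Neumann series, $J_t^{-1}$ is entrywise nonnegative. Since $J_ty_{1:t}\ge\gamma e_1$ entrywise, we get $0\le\gamma J_t^{-1}e_1\le y_{1:t}$.

If $\lambda_t>R$, then $x_t<0$, and (12) gives the contradiction $\lambda_t\le\gamma\|J_t^{-1}e_1\|\le R$. So $\lambda_t\le R$ and $x_t\ge0$. Then $\|J_t-x_tI\|\le4$, and hence $\lambda_t\ge\gamma/4\ge\nu$.

Let $w$ be a unit eigenvector for $\lambda_{\min}(J_t)$. Applying (13) to a Lagrange polynomial gives $|w_1|\ge T^{-3/2}$. By (12),
$$(\lambda_{\min}(J_t)-x_t)\,|w^T\bar s_t|=\gamma|w_1|.$$
Since $|w^T\bar s_t|\le R\le1$, we conclude that $J_t-x_tI\succeq\nu I$. In particular, the minimizers $\bar s_t$ are unique.

**Property (c).** The vector $y$ satisfies the optimality conditions for $t=T$, so $\bar s_T=y$ and $\lambda_T=R$. For $t<T$ the residual is supported on coordinate $t+1$. Its norm is the absolute value of the last entry of $\bar s_t$ times $J_{t+1,t}$. By Cramer's rule and $0\le x_t<\lambda_{\min}(J_t)$,
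$$\|\nabla\bar m(\bar s_t)\|=\frac{\gamma\sqrt{1+\mu}}{D_t(x_t)}\ge\frac{\gamma\sqrt{1+\mu}}{D_t(0)}\ge\frac{\gamma\sqrt{1+\mu}}{D_T(0)}=h.$$

**Property (d).** The polynomial $\sigma(a)=1-(a+R)\psi_T(a)$ has degree at most $T$. It vanishes at the $T$ eigenvalues of $A$ and equals 1 at $-R$. Hence $\sigma(a)=D_T(a+R)/D_T(0)$, and $|\sigma|\le1$ on $\mathcal I$ by (11). For $a\in[0,4-R]$,
$$|1-a\psi_T(a)|=\frac{|R+a\sigma(a)|}{R+a}\le1.\qquad∎$$

### A.3 Proof of Lemma 3

We have $B\succeq0$, $\|A-B\|\le R$ and $\|B\bar s\|\le\gamma=O(R^2)$. The number
$$\Gamma=2|\bar m(\bar s)|=\bar s^T(A+RI)\bar s+R^3/3$$
lies between $R^3/3$ and $O(R^3)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$. Put $\chi(y)=\chi_0(\|y\|/R)$. With the convention $x_0=\bar s$, define
$$F(x)=\sum_{j=1}^N\Big[\tfrac12x_j^TBx_j+U(x_{j-1},x_j)\Big],$$
where
$$U(y',y)=\chi(y'-\bar s)\,\chi(y)\big(b^Ty+\tfrac12y^T(A-B)y\big)-\chi(y-\bar s)\big(\bar s^TBy+\Gamma\big).$$

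For $0\le i\le3$, the $i$th derivative of $\chi$ has operator norm $O(R^{-i})$ in every dimension. By the product rule, the $i$th derivative of $U$ is $O(R^{3-i})$. The terms with even $j$ depend on disjoint blocks, as do those with odd $j$. Therefore $\|\nabla^2F\|\le4+O(R)$ and $\|\nabla^3F\|=O(1)$. Also $F(0)=0$ and $F\ge-O(NR^3)=-O(1)$.

At $X^j+u$ with $\|u\|\le R/4$, every cutoff equals 0 or 1. The $i$th summand of $F$ is then:

- $\frac12u_i^TBu_i-\frac12\bar s^TB\bar s-\Gamma$ for $i<j$;
- $b^Tu_j+\frac12u_j^TAu_j$ for $i=j$;
- $\frac12u_i^TBu_i$ for $i>j$.

This holds for $1\le j\le N+1$, and gives both the expansion and $F(X^j)-F(X^{j+1})\ge\Gamma$. ∎

## B Proofs from Section 3

In a given outer iteration, let $s_\star$ be a global minimizer of $m$. In this section $R=\|s_\star\|$ and $A_\star=H+\rho RI\succeq0$. We use the following result.

**Fact** ([3, Lemma 3, Corollary 2 and Section 3]; the second part goes back to [13]). *Let $\|H\|\le L$, $v\sim N(0,I)$ and $\delta'\in(0,1)$. Put $\epsilon_t=CL\log^2(2d/\delta')/t^2$, where $C$ is a numerical constant. With probability at least $1-\delta'$, for all $t\ge1$:*

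- *$\mathcal K_t(H,g)+\mathcal K_t(H,v)$ contains a point $s$ with $m(s)-m(s_\star)\le\epsilon_tR^2$;*
- *$\mathcal K_t(H,v)$ contains a unit vector $w$ with $w^THw\le\lambda_{\min}(H)+\epsilon_t$.*

The statement holds for all $t$ at once because the proof in [3] uses a single event: that $v/\|v\|$ has overlap at least $\delta'/\sqrt d$ with a lowest eigenvector.

### B.1 Proof of Theorem 2

**Outer iterations.** If $\rho\ge M/2$, then $F(x+s)-F(x)\le m(s)$ and the step is accepted. So $1\le\rho\le\max\{1,M\}$, and at most $O(1)$ rejections occur in a row. The total number of rejections exceeds the number of acceptances by at most $O(1)$. Since $F$ never increases, $\|g\|^2\le2L\Delta$.

Let $s$ minimize $m$ on a subspace containing $g$, and put $r=\|s\|$. The optimality conditions give
$$m(s)\le-\rho r^3/6,\qquad\rho r^2\le\|g\|+Lr,\qquad\|g\|\le(L+\rho r)r.$$
Thus $\Omega(\epsilon)\le r\le O(1)$, and the same bounds hold for $R$. The accepted step lengths $r_i$ satisfy $\sum_ir_i^3\le6\Delta/\eta$.

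Let $G_i$ be the gradient norms at successive distinct iterates. We have $\|\nabla F(x+s)\|\le\|\nabla m(s)\|+O(r^2)$, so each of the three tests gives $G_{i+1}\le G_i/2+O(r_i^2)$. Minkowski's inequality with exponent $3/2$ yields $\sum_iG_i^{3/2}=O(1)$. There are therefore $O(\epsilon^{-3/2})$ outer iterations.

By a union bound, with probability at least $1-\delta$ the Fact holds in all of them, with $\epsilon_t=O(\ell^2/t^2)$.

**Inner iterations.** The residual $w=\nabla m(s_t)$ lies in $V_{t+1}$. It is the projection of $Hs_t$ on $V_t^\perp$, so $\|w\|\le L\|s_t\|$. Apply (2) with $z=s_t$ and $s=s_t-w/(L+3\rho\|s_t\|)$, noting that $\|s\|\le2\|s_t\|$. This gives
$$m(s_{t+1})\le m(s_t)-\frac{\|w\|^2}{2(L+3\rho\|s_t\|)}.$$
Summing from $t$ to $2t-1$ and using the Fact,
$$\min_{t\le i<2t}\|\nabla m(s_i)\|=O(\ell Rt^{-3/2}).\tag{14}$$
By (2) with $z=s_\star$, any $s$ with $\|s\|\le R/2$ has $m(s)-m(s_\star)\ge R^3/12$. So there is $t_0=O(\ell R^{-1/2})$ such that
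$$\|s_t\|\ge R/2\qquad\text{for all }t\ge t_0.\tag{15}$$

**Test (S).** For $t\ge t_0$ the tolerance is $\Omega(R\epsilon)$. By (14) and $R=\Omega(\epsilon)$, every inner loop stops within $O(\ell\epsilon^{-2/3})$ iterations. The total is $O(\ell\epsilon^{-13/6})$.

**Test (Q).** By (14) and (15), the inner loop stops within $O(\ell R^{-2/3})$ iterations. For a constant $c>0$, the outer iterations with $R\ge c\sqrt\epsilon$ therefore cost $O(\ell\epsilon^{-11/6})$ in total. We show that only $O(1)$ others occur if $c$ is small. Each of them costs $O(\ell\epsilon^{-2/3})$.

For any $s$ of norm $r$,
$$\nabla m(s)=A_\star(s-s_\star)+\rho(r-R)s.\tag{16}$$
Suppose $r\ge2R$. Then $s^T(s-s_\star)\ge\|s-s_\star\|(r-2R)$. Pairing (16) with $s-s_\star$ gives $\|\nabla m(s)\|\ge(r-2R)^2$. Since $\theta\le1/2$, every point that passes (Q) has $r\le7R$.

Increasing $\rho$ cannot increase $R$. So once $R<c\sqrt\epsilon$, a step of length at most $7c\sqrt\epsilon$ is accepted after $O(1)$ rejections. The new gradient has norm $O(c^2\epsilon)\le\epsilon$, and the method terminates.

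**Test (G$_p$).** The tolerance is at least $\theta\epsilon^p$. By (14), the inner loop stops within
$$O\Big(\ell\,\epsilon^{(1-2p)/3}\max\{1,R/\sqrt\epsilon\}^{2/3}\Big)$$
iterations. If $R>\sqrt\epsilon$, then by (15) either the loop stops within $O(\ell\epsilon^{-1/4})$ iterations or the step has length $r\ge R/2$. In every case the cost is $O\big(\ell\epsilon^{(1-2p)/3}(1+r^3\epsilon^{-3/2})\big)$. Summing over the accepted steps completes the proof. ∎

### B.2 Proof of Proposition 3

The count of outer iterations is unchanged, since the steps pass (Q) and satisfy $m(s)\le-\|s\|^3/12$. So is the argument that only $O(1)$ of them have $R$ below a small multiple of $\sqrt\epsilon$. It suffices to find a suitable $s\in V_t$ with $t=O(\ell R^{-1/2})$.

Let $\Lambda=L+\rho R$. Define the Fejér polynomial $q_j$, of degree $j-1$, by
$$q_j(\Lambda\sin^2\varphi)=\Big(\frac{\sin j\varphi}{j\sin\varphi}\Big)^2.$$
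It has $q_j(0)=1$. On $[0,\Lambda]$ it satisfies $0\le q_j\le1$ and $xq_j(x)\le\Lambda/j^2$. Markov's polynomial inequality gives $q_j(x)\ge1-j^2x/\Lambda$ there.

Fix a small constant $c\le1/4$. Put $j=\lceil(\Lambda/(c^2R))^{1/2}\rceil$ and $z=s_\star-q_j(A_\star)s_\star$. Since $A_\star s_\star=-g$, we have $z\in\mathcal K_j(H,g)$. Also $\|z\|\le R$ and $\|A_\star(z-s_\star)\|\le c^2R^2$.

If $\lambda_{\min}(A_\star)\ge cR$, then $\|z-s_\star\|\le cR$, and we take $s=z$.

Otherwise, the Fact gives a unit vector $w\in\mathcal K_{t}(H,v_1)$ with $w^TA_\star w\le2cR$, for some $t=O(\ell R^{-1/2})$. Put $j'=\lfloor(\Lambda/(4cR))^{1/2}\rfloor\ge1$ and $w'=q_{j'}(A_\star)w\in V_{t+j'}$. Then $\|w'\|\ge w^Tw'\ge1/2$ and $\|A_\star w'\|\le16cR$. Obtain $s$ by adding to $z$ a multiple of $w'$ that makes $\|s\|=R$. The added vector has norm at most $2R$.

In both cases $(1-c)R\le\|s\|\le R$ and $\|A_\star(s-s_\star)\|=O(cR^2)$. By (16) and (2),
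$$\|\nabla m(s)\|=O(cR^2),\qquad m(s)\le m(s_\star)+O(cR^3)\le-R^3/6+O(cR^3).$$
For small enough $c$, the point $s$ meets both requirements. ∎
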